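# Networks That Guarantee a Pure Equilibrium in the Mean-Field SIS Protection Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protection game of Trajanovski, Hayel, Altman, Wang and Van Mieghem, each node either buys immunity or pays in proportion to its mean-field SIS infection probability. We ask which connected undirected networks have a pure Nash equilibrium for every choice of node-dependent infection rates, curing rates and costs. Among unweighted networks, they are exactly the distance-hereditary graphs. Among weighted networks, they are exactly those that decompose completely along cuts of rank one.

The class contains all trees and the three topologies for which the game was introduced. The game need not have a potential on these networks, and our proof instead merges priority lists of protection profiles. For multi-communities networks with common costs, we also give an exact greedy procedure.

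## I. Introduction

A host that installs an antivirus also shields hosts far away from it. Trajanovski *et al.* [1] model this externality by a game on top of the N-intertwined mean-field approximation (NIMFA) of the SIS process [2]. The nodes that invest are removed from the network, and each remaining node pays for its metastable infection probability.

Pure equilibria are obtained in [1] for identical nodes on complete and complete bipartite graphs. For cliques that share a core node, only a heuristic is given. The authors stress that their three families keep their form when nodes invest, and that their analysis depends on this.

The three families share another feature: they can be cut repeatedly into parts that affect each other through a single number in each direction. This suggests a question. *Which networks guarantee a pure equilibrium by their structure alone, whatever the rates and costs of the hosts?* We show that this second feature is the complete answer.

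The contributions are the following.

1. On every network that decomposes along cuts of rank one, a pure equilibrium exists for all node-dependent rates and costs (Theorem 1).
2. On every other connected undirected network, some node-dependent rates and costs admit no pure equilibrium (Theorem 2). Without weights, the guarantee therefore holds exactly on distance-hereditary graphs.
3. For the multi-communities game of [1], a greedy procedure finds an exact equilibrium with at most one steady-state computation per player. The iteration proposed in [1] can oscillate on five nodes.
4. Best responses can cycle on a five-node distance-hereditary graph with node-dependent parameters. Outside the class, an equilibrium can fail to exist even for identical nodes.

Section II reviews earlier work, and Section III describes the epidemic and the networks. Sections IV and V establish the two directions of the characterization. Section VI treats multi-communities networks, Section VII gives the examples, and Section VIII concludes. Proofs are collected in Appendices A–D.

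## II. Related work

Pure equilibria exist on all graphs in several other immunization games. In the inoculation game [5] and its heterogeneous version with unlimited spreading range [6], a whole unprotected component bears the same risk. In the containment game [7], costs are governed by a spectral threshold. Hota and Sundaram [8] treat a population game under the degree-based approximation. Under NIMFA, neighbors face different risks, and one decision can change all of them.

Our game is a *pay or play* game in the sense of Oren *et al.* [9]. Their three-player cyclic example is the pattern that we realize in Section V. Existence under strategic substitutes is classical when players interact through an aggregate [10], and ranking players by their tolerance of a common risk is a familiar device. Our priority lists extend that device to a tree of coupled nonlinear aggregates.

Milchtaich [11] asks which topologies guarantee a pure equilibrium in weighted congestion games. Neary [12] proves that binary games of substitutes, with payoffs depending only on neighbors, have this guarantee exactly on bipartite graphs. Epidemic costs are not local, and the answer differs: here the triangle has the guarantee and the hexagon does not.

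Distance-hereditary graphs were characterized by Bandelt and Mulder [13]. They are the graphs of rank-width at most one [14], and rank-one cuts are Cunningham's splits [17]. Cherkashin and Prozorov [15] arrived at the weighted class, and at the four-node condition used below, through stable spanning tree polynomials. Proposition 1 is essentially contained in their work, and we include a short proof. We know of no earlier connection between this class and epidemic games.

## III. SIS epidemics on networks

A *network* is a finite set $V$ with a symmetric nonnegative matrix $W=(w_{ij})$ that has zero diagonal. Its links, the pairs with $w_{ij}>0$, form a graph $G$, which we assume connected.

### A. Metastable regime

Node $i$ has infection rate $\beta_i>0$ and curing rate $\delta_i>0$, as in [3]. If $S\subseteq V$ is the set of unprotected nodes, NIMFA reads

$$\dot v_i=-\delta_i v_i+(1-v_i)\sum_{j\in S}w_{ij}\beta_jv_j,\qquad i\in S.$$

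With $z_i=\beta_iv_i$, the steady-state equations become

$$z_i=f_i\Big(\sum_{j\in S}w_{ij}z_j\Big),\qquad f_i(s)=\frac{\beta_i s}{\delta_i+s}. \tag{1}$$

We call the argument of $f_i$ the *pressure* on $i$. The metastable probabilities $v_i(S)<1$ are given by the largest solution of (1). The following facts are standard (compare [4]).

**Lemma 1.** *For $e\ge0$, let $F(z)_i=f_i(e_i+\sum_{j\in S}w_{ij}z_j)$ on nonnegative vectors indexed by $S$.*

1. *$F$ has a largest fixed point $z^*$, and $z\le F(z)$ implies $z\le z^*$. Hence $z^*$ is nondecreasing in $e$ and in $S$.*
2. *If all $e_i>0$, then $z^*$ is the only fixed point, it is continuous in $e$, and $F(z)\le z$ implies $z^*\le z$.*
3. *As $e\downarrow0$, $z^*$ tends to the largest solution of (1).*

### B. Decomposable networks

**Definition 1.** A network is *decomposable* if $V$ is the leaf set of a tree whose inner vertices have degree three, and each edge of the tree separates $V$ into sets $U$ and $V\setminus U$ with
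$$\operatorname{rank}W[U,V\setminus U]\le1.$$
Networks with at most three nodes are decomposable.

**Definition 2.** An *obstruction* is a cycle of $G$ through distinct nodes $1,p,2,3,r_1,\dots,r_L$, in this order, such that either

- $L=0$, and $w_{1p}w_{23}$, $w_{2p}w_{13}$, $w_{3p}w_{12}$ are pairwise different; or
- $L\ge1$, and the cycle has no chords other than possibly $12$ and $13$.

A graph is *distance-hereditary* if its connected induced subgraphs preserve distances. By [13], this holds if and only if every cycle of length at least five has two crossing chords. It also holds if and only if the graph has none of the following induced subgraphs, each of which is an obstruction:

| Induced subgraph | $L$ | Chords |
|---|---|---|
| Cycle of length at least five | $\ge1$ | none |
| House | 1 | $12$ |
| Gem | 1 | $12$, $13$ |
| Domino | 2 | $13$ |

The case $L=0$ cannot occur with weights in $\{0,1\}$. Thus an unweighted network has no obstruction exactly when it is distance-hereditary.

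**Proposition 1.** *A network without an obstruction is decomposable.*

## IV. Game model on decomposable networks

### A. Pure strategies

Node $i$ pays $C_i>0$ if it invests. Otherwise it pays $H_iv_i(S)$, where $H_i>0$. Put $q_i=C_i/H_i$. A node with $q_i\ge1$ strictly prefers not to invest, so nodes that cannot invest are included in the model.

**Definition 3.** A set $S$ of unprotected nodes is a *pure equilibrium* if $v_i(S)\le q_i$ for all $i\in S$, and $v_j(S\cup\{j\})\ge q_j$ for all $j\notin S$.

**Theorem 1.** *A decomposable network has a pure equilibrium for all positive $\beta_i,\delta_i,C_i,H_i$.*

### B. Priority lists

In this subsection and Appendix B, a constant $\eta>0$ is added to every pressure, so that steady states are unique. It is removed at the end of the proof of Theorem 1.

A *cluster* is a nonempty set $U\subseteq V$ with nonnegative vectors $a,a'$ such that $w_{ij}=a_ia'_j$ for all $i\in U$, $j\notin U$. Both vectors are nonzero when $U\ne V$, because $G$ is connected.

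For $S\subseteq U$ and an *input* $t\ge0$, let $z^S(t)$ be the fixed point of Lemma 1 with $e_i=\eta+a_it$. The *output* is
$$m_S(t)=\sum_{i\in S}a_iz_i^S(t).$$
It is continuous and bounded. It is strictly increasing unless $a$ vanishes on $S$, in which case $z^S$ does not depend on $t$.

We call $S$ *admissible at $t$* if $z^S_i(t)\le\beta_iq_i$ for all $i\in S$, that is, if no member wishes to invest. The set of such $t$ is empty, an interval $[0,T]$, or $[0,\infty)$.

For $R\subseteq V\setminus U$, let $E_R$ be the output function of $R$, defined in the same way from $a'$. In the steady state of $S\cup R$, the input to $U$ is the solution $t^*$ of $t=E_R(m_S(t))$. This solution is unique by Lemma 1. Since $E_R\circ m_S$ is continuous, nonnegative and bounded, the intermediate value theorem gives

$$t^*\le t\iff E_R(m_S(t))\le t. \tag{2}$$

We call $S$ *admissible against $R$* if it is admissible at $t^*$.

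**Definition 4.** A *priority list* for $U$ is a sequence $S_1,\dots,S_K$ of subsets of $U$, with outputs $m_1,\dots,m_K$, that has three properties.

- **(P0)** $S_K$ is admissible at every input.
- **(P1)** For every $R\subseteq V\setminus U$, the first entry $S_k$ admissible against $R$ satisfies $v_j(S_k\cup R\cup\{j\})\ge q_j$ for all $j\in U\setminus S_k$.
- **(P2)** For every $k$ and $t$, the first index $l\ge k$ whose entry is admissible at $t$ satisfies $m_l(t)\le m_k(t)$.

By (P1), one list supplies an equilibrium of the cluster against every behavior of the outside. By (P2), skipping to the next admissible entry never raises the output.

To merge two lists, we must rank their entries on a common scale. A *gauge* is a function $\varphi(t,m)=\lambda t+\mu m$ with $\lambda,\mu\ge0$ not both zero. Write $\varphi_k(t)=\varphi(t,m_k(t))$. *Labels* for this gauge are finite numbers $c_1,\dots,c_{K-1}$, together with $c_K=\infty$, such that:

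- **(Q1)** $S_k$ is admissible at $t$ if and only if $\varphi_k(t)\le c_k$.
- **(Q2)** For every $k$ and $t$, the first index $l\ge k$ with $c_l\ge\varphi_k(t)$ satisfies $m_l(t)\le m_k(t)$.

The key fact is that the gauge can be changed freely.

**Proposition 2.** *A sequence that has labels for some gauge satisfies (P0) and (P2). Conversely, for every gauge, each priority list has a subsequence that is a priority list with labels for that gauge.*

Because $W$ is symmetric, two clusters and their union admit gauges that take the same value in every steady state. This makes merging possible.

**Proposition 3.** *Let $A$ and $B$ be disjoint clusters with priority lists. If $A\cup B$ is a cluster, then it has a priority list (for a suitable vector $a$ when $A\cup B=V$).*

Theorem 1 follows by merging along the tree of Definition 1.

## V. Game model on general networks

With linear responses, the influences of two nodes on each other are symmetric after rescaling. The saturation of a single intermediate node breaks this symmetry. On an obstruction, the effect can be arranged cyclically.

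**Proposition 4.** *If a network has an obstruction, then some positive $\beta_i,\delta_i,C_i,H_i$ admit no pure equilibrium. They can be chosen so that all but three nodes have a strictly dominant strategy.*

Theorem 1 and Propositions 1 and 4 together give the characterization.

**Theorem 2.** *For a connected undirected weighted network, the following are equivalent.*

1. *A pure equilibrium exists for all positive node-dependent rates and costs.*
2. *The network is decomposable.*
3. *The network has no obstruction.*

**Corollary 1.** *A connected unweighted graph has a pure equilibrium for all positive node-dependent rates and costs if and only if it is distance-hereditary.*

The guarantee thus covers trees with arbitrary weights, as well as unweighted block graphs and complete multipartite graphs.

## VI. Game model in multi-communities networks

In the multi-communities network of [1], community $m$ has $N_m$ players. Together with a common core node, they form a clique with link weight $\tau_m$. All $\beta_i=\delta_i=1$, and the core never invests.

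Each subset of a community, and each union of communities, defines a cut of rank at most one. Theorem 1 therefore gives an equilibrium for arbitrary costs.

With a common ratio $q=C/H$, as in [1], a direct procedure is available. Nobody invests if $q\ge1$, so let $q<1$ and define

$$\Theta_m(n)=q\Big(\frac1{\tau_m(1-q)}-(n-1)\Big).$$

Let $n_m$ be the number of unprotected players in community $m$.

1. Start with all $n_m=0$.
2. Scan the pairs $(m,n)$, $1\le n\le N_m$, in nonincreasing order of $\Theta_m(n)$.
3. If $n_m=n-1$, compute the infection probability $u$ that the core would have with $n_m=n$. Make this change if $u\le\Theta_m(n)$.

**Proposition 5.** *The procedure returns a pure equilibrium after at most $\sum_mN_m$ steady-state computations.*

## VII. Numerical examples

### A. Oscillation of the parametric iteration

The heuristic of [1] fixes $u$, solves each community separately, and then updates $u$. Take two communities with $N_m=2$, $\tau_m=1$ and $q=1/2$.

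If $u\in(2/5,1/2)$, it selects $n_1=n_2=2$. The members' infection probability solves $v^2+uv=u$, so $v\in(2/5,1/2)$. The next iterate is $4v/(1+4v)\in(8/13,2/3)$.

If $u\in(8/13,2/3)$, it selects $n_1=n_2=1$, and the next iterate is $2u/(1+3u)\in(2/5,1/2)$.

Started in either interval, the iteration alternates forever. The procedure of Section VI returns the equilibrium $(1,1)$.

### B. A decomposable network without a potential

Take the distance-hereditary graph with links $13,14,23,24,34,1p,2p$. Let
$$(\beta_1,\beta_2,\beta_3,\beta_4,\beta_p)=(1,\,2,\,9/10,\,9/4,\,10),$$
with $\delta_p=q_p=1$ and $\delta_1=\dots=\delta_4=\varepsilon$. As in Step 3 of Appendix C, the pressures converge as $\varepsilon\to0$. The table gives the limiting pressure on $i$ when only $p$, $i$ and one other node are unprotected, with indices modulo 4.

| $i$ | Other node $i-1$ | Other node $i+1$ |
|---|---|---|
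| 1 | $29/4$ | $15/2$ |
| 2 | $15/2$ | $227/30$ |
| 3 | $2$ | $9/4$ |
| 4 | $9/10$ | $1$ |

Choose $\theta_i$ strictly between the entries of row $i$, and put $q_i=\theta_i/(\varepsilon+\theta_i)$. For small $\varepsilon$, with $p$ unprotected throughout, every step of
$$\{1\}\to\{1,2\}\to\{2\}\to\{2,3\}\to\{3\}\to\{3,4\}\to\{4\}\to\{4,1\}\to\{1\}$$
is a strict improvement for the node that moves. Hence this game has no ordinal potential in the sense of [18].

### C. Identical nodes without an equilibrium

Let all rates and link weights be 1. Take hubs $1,2,3$, each with $n$ pendant nodes. For each $i$ modulo 3, add a node $a_i$ adjacent to hub $i$, and two nodes $b_i,b_i'$ adjacent to both $a_i$ and hub $i+1$.

Nodes other than hubs have degree at most three, so they never invest if $q>3/4$. The infection probability $v$ of an unprotected hub satisfies
$$v\Big(\frac1{1-v}-\frac n{1+v}\Big)=s,$$
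where $s>0$ is the pressure from its non-pendant neighbors. Thus $v$ is strictly increasing in $s$, and $v\to1$ as $n\to\infty$.

If consecutive hubs have infection probabilities $x$ and $y$, the nodes between them have probabilities $a$ and $b$ with
$$\frac a{1-a}=x+2b,\qquad \frac b{1-b}=y+a.$$
We solve these equations for $(x,y)=(1,1),(1,0),(0,1)$. When only hub 3 invests, the value of $s$ at hub 1 tends to
$$\frac{\sqrt{73}-3}8+\frac{1+\sqrt7}3=1.908\ldots$$
When only hub 2 invests, it tends to
$$\frac{1+\sqrt{17}}8+\frac{\sqrt{73}-1}6=1.897\ldots$$

For large $n$, choose the common ratio $q>3/4$ strictly between the two corresponding values of $v_1$. By rotational symmetry and monotonicity, hub $i$ strictly prefers the action opposite to that of hub $i+1$. No pure equilibrium exists.

## VIII. Conclusions

The NIMFA protection game has a pure equilibrium for all node-dependent rates and costs exactly on the decomposable networks. This accounts for the three topologies of [1] at once and proves existence in its multi-communities case.

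Two questions remain. Priority lists may be exponentially long, and we do not know whether an equilibrium can be found in polynomial time on all decomposable networks. Also, our converse uses node-dependent parameters. For identical nodes, decomposability is sufficient and some hypothesis is needed, but we have not determined the exact class.

## Appendix

### A. Proofs for Section III

**Lemma 1.** The map $F$ is monotone and bounded by $(\beta_i)$. Its iterates from $(\beta_i)$ decrease to a fixed point, which dominates every $z$ with $z\le F(z)$. This proves 1).

Let all $e_i>0$, and let $z,z'$ be fixed points. Both are positive. Suppose $\lambda=\min_iz_i/z_i'<1$, attained at $i$. Strict monotonicity and concavity of $f_i$ give
$$z_i\ge f_i\big(e_i+\lambda(Wz')_i\big)>f_i\big(\lambda e_i+\lambda(Wz')_i\big)\ge\lambda z_i',$$
a contradiction. Hence $z\ge z'$, and by symmetry $z=z'$. Continuity follows from uniqueness and compactness. If $F(z)\le z$, the iterates from $z$ decrease to $z^*$. This proves 2).

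As $e\downarrow0$, $z^*$ decreases to a solution of (1), which dominates every solution by 1). ∎

**Proposition 1.** The graph $G$ is distance-hereditary. Moreover, for any four distinct nodes,

$$\text{two of } w_{ij}w_{kl},\ w_{ik}w_{jl},\ w_{il}w_{jk}\text{ are equal.} \tag{3}$$

Otherwise at least two of the products would be positive, and their four links would form an obstruction with $L=0$.

We use induction on $|V|$, and assume $|V|\ge4$. We first find a rank-one cut with $2\le|U|\le|V|-2$.

*Case 1: for some node $o$, deleting $o$ and its neighbors leaves a component $U$ with at least two nodes.* Let $X$ be the set of nodes outside $U$ that have a neighbor in $U$. All of them are adjacent to $o$.

If $u\in U$ has a neighbor in $X$, its distance to $o$ is two. For each $x\in X$, the connected subgraph induced by $U\cup\{x,o\}$ preserves this distance, so $u$ is adjacent to $x$. Since $w_{ou}=0$, condition (3) gives $w_{ux}w_{oy}=w_{uy}w_{ox}$ for all $x,y\in X$. Thus the nonzero rows of $W[U,V\setminus U]$ are proportional.

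*Case 2: Case 1 fails and $G$ is not complete.* Then any two nonadjacent nodes have the same neighbors. By (3) their rows are proportional, and we take this pair as $U$.

*Case 3: $G$ is complete.* Fix a node $o$, and color each pair $ij$ in $V\setminus\{o\}$ by $w_{ij}/(w_{oi}w_{oj})$. By (3), no triangle has three colors. No four nodes carry a three-link path of color $\lambda$ whose complement has color $\mu\ne\lambda$, since $\lambda^2,\lambda\mu,\mu^2$ are distinct.

By the theorem of Böcker and Dress [16], a coloring with these two properties is represented by a rooted tree whose leaves are the nodes: the color of a pair depends only on its last common ancestor. Two sibling leaves have proportional weights to all other nodes, including $o$. Take this pair as $U$.

Now choose a link $uy$ with $u\in U$ and $y\notin U$. The networks induced by $U\cup\{y\}$ and $(V\setminus U)\cup\{u\}$ are smaller, connected and free of obstructions. Take their trees, delete the leaves $y$ and $u$ respectively, and join the two vertices to which those leaves were attached.

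Each cut of the new tree has a side $Y$ contained in $U$ or in $V\setminus U$. If $Y\subseteq U$, the columns of $W[Y,V\setminus Y]$ indexed by $V\setminus U$ are multiples of column $y$, so the rank is still at most one. The other case is symmetric. ∎

### B. Proofs for decomposable networks

**Proposition 2.** Suppose labels exist. Then (P0) follows from (Q1). Given $k$ and $t$, let $l'$ be the first index $\ge k$ with $c_{l'}\ge\varphi_k(t)$. By (Q2), $m_{l'}(t)\le m_k(t)$, so $S_{l'}$ is admissible at $t$ by (Q1). The first admissible index $l\ge k$ therefore satisfies $l\le l'$. If $l<l'$, then $\varphi_l(t)\le c_l<\varphi_k(t)$, whence $m_l(t)<m_k(t)$. This proves (P2).

For the converse, fix a gauge and a priority list.

*Step 1: labels.* Delete all entries that are never admissible, and all entries after the first one that is always admissible. This preserves (P0)–(P2). Each entry $k<K$ is now admissible exactly on a bounded interval $[0,T_k]$. In particular, $m_k$ and $\varphi_k$ are strictly increasing for $k<K$. Put $c_k=\varphi_k(T_k)$ and $T_K=c_K=\infty$. Then (Q1) holds.

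*Step 2: pruning.* Suppose that $j<l$, $T_j\ge T_l$ and $c_j<c_l$. Then $l<K$ and $m_j(T_j)<m_l(T_l)$. Let $i$ be the last index before $l$ with $T_i\ge T_l$, so that $i\ge j$. Delete the entries $i+1,\dots,l$.

Whenever a deleted entry is admissible at $t$, so is entry $i$. Hence the first admissible entry at or after a surviving entry also survives, and (P2) is preserved.

Suppose a deleted entry $k$ is admissible against $R$. Since $T_k\le T_l$, relation (2) gives $E_R(m_k(T_l))\le T_l$. Property (P2), before the deletion, gives $m_l(T_l)\le m_k(T_l)$. Therefore
$$E_R(m_j(T_j))\le E_R(m_k(T_l))\le T_l\le T_j.$$
By (2), the earlier entry $j$ is admissible against $R$. So a deleted entry is never the first one admissible against $R$, and (P1) is preserved.

After finitely many deletions,

$$j<l\ \text{ and }\ c_j<c_l\quad\Longrightarrow\quad T_j<T_l. \tag{4}$$

*Step 3: property (Q2).* Let $l$ be the first index $\ge k$ with $c_l\ge\varphi_k(t)$. We may assume $l>k$. Let $j$ maximize $T_j$ over $k\le j<l$. Since $c_j<\varphi_k(t)\le c_l$, we have $T_j<T_l$ by (4). There are three cases.

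- If $t>T_l$, then (P2) at input $T_l$ gives $c_l\le\varphi_k(T_l)<\varphi_k(t)$, which is impossible.
- If $T_j<t\le T_l$, then (P2) gives $m_l(t)\le m_k(t)$ directly.
- If $t\le T_j$, apply (P2) to entry $j$ at inputs decreasing to $T_j$. By continuity, $m_l(T_j)\le m_j(T_j)$. Hence $\varphi_l(t)\le\varphi_l(T_j)\le c_j<\varphi_k(t)$, so $m_l(t)<m_k(t)$. ∎

**Proposition 3.** *Step 1: a common gauge value.* Let $a$ and $b$ be the vectors of $A$ and $B$, and let $U=A\cup B$. For some $\kappa\ge0$ we have $w_{ij}=\kappa a_ib_j$ on $A\times B$.

If $U\ne V$, the vector of $U$ is proportional to a column of $W[U,V\setminus U]$, so it has the form $(\alpha a,\alpha'b)$. If $U=V$, choose it in this form with $\alpha=\alpha'=1$. Since $G$ is connected, at most one of $\alpha,\alpha',\kappa$ is zero.

Consider the steady state of a subset of $U$ at input $t$. The inputs and outputs of its two parts, and its own output $m$, satisfy
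$$t_A=\alpha t+\kappa m_B,\qquad t_B=\alpha't+\kappa m_A,\qquad m=\alpha m_A+\alpha'm_B.$$
Consequently,

$$\alpha't_A+\kappa\alpha m_A\;=\;\alpha t_B+\kappa\alpha'm_B\;=\;\alpha\alpha't+\kappa m. \tag{5}$$

These three expressions are gauges for $A$, $B$ and $U$. We call their common value the *level* of the state. By Proposition 2, there are labeled priority lists $(S_k,c_k)$ for $A$ and $(S'_l,c'_l)$ for $B$ in the first two gauges.

*Step 2: the merged list.* Sort the non-final entries of both lists together by nondecreasing label, and give them the values $1,2,4,\dots$ in this order. The *score* of a pair $(k,l)$ is the total value of the entries before $k$ in the first list and before $l$ in the second. Different pairs have different scores.

List the sets $S_k\cup S'_l$ by increasing score, with labels $\min(c_k,c'_l)$. Only the last label is infinite, and (Q1) follows from (5).

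For a finite number $c$, call an entry *high* if its label is at least $c$, and *low* otherwise. Let $\bar k\ge k$ and $\bar l\ge l$ be the first high indices in the two lists. The values of high entries are multiples of a power of two that exceeds the total value of all low entries. Pairs are therefore ordered first by the part of their score that comes from high entries.

This part determines $(\bar k,\bar l)$ and is determined by it. So the pairs that share $(\bar k,\bar l)$ are consecutive. Among them, $(\bar k,\bar l)$ is the last, and it is the only one with label at least $c$. Hence $(\bar k,\bar l)$ is the first pair at or after $(k,l)$ with label at least $c$.

*Step 3: property (Q2).* Let $c$ be the level of $(k,l)$ at input $t$, with $t_A,t_B,m_A,m_B$ as in Step 1. By (5) and (Q2) for the two lists,
$$m_{S_{\bar k}}(t_A)\le m_A,\qquad m_{S'_{\bar l}}(t_B)\le m_B.$$
Thus $z=\big(z^{S_{\bar k}}(t_A),\,z^{S'_{\bar l}}(t_B)\big)$ satisfies $F(z)\le z$ for the set $S_{\bar k}\cup S'_{\bar l}$ at input $t$. By Lemma 1, the output of that set is at most $\alpha m_A+\alpha'm_B$. This proves (Q2), and Proposition 2 gives (P0) and (P2).

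*Step 4: property (P1).* Let $(k,l)$ be the first pair admissible against $R$. Then $S_k$ is admissible against $S'_l\cup R$. Suppose that $S_j$ is too, for some $j<k$.

Let $t$ be the input to $U$ in the steady state of $S_j\cup S'_l\cup R$, and let $c$ be the level of this state. By (Q1), entry $j$ is high for $c$. By Step 3, the output of $(j,\bar l)$ at $t$ is at most that of $(j,l)$. Hence $(j,\bar l)$ is admissible at $t$ by (Q1). By (2), it is also admissible against $R$.

In passing from $(k,l)$ to $(j,\bar l)$, the score loses at least the value of the high entry $j$, and gains only values of low entries. So $(j,\bar l)$ precedes $(k,l)$, a contradiction.

Therefore $S_k$ is the first entry of its list that is admissible against $S'_l\cup R$. Property (P1) for $A$ gives the required inequality at every node of $A\setminus S_k$. The same argument applies to $B$. ∎

**Theorem 1.** The case $|V|=1$ is trivial. Otherwise, root the tree of Definition 1 by subdividing an edge. The leaves below each vertex form a cluster. For a single node $i$, the sequence $(\{i\},\emptyset)$ is a priority list. By Proposition 3 and induction, $V$ has a priority list. Its first entry admissible against $\emptyset$ is an equilibrium of the game perturbed by $\eta$.

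There are finitely many subsets of $V$, so one of them is an equilibrium along a sequence $\eta\downarrow0$. By Lemma 1, the weak inequalities of Definition 3 pass to the limit. ∎

### C. Proof for general networks

**Proposition 4.** We construct cyclic preferences in a limiting model and then realize them with positive rates. Indices $1,2,3$ are taken modulo 3, and $P=\{p,r_1,\dots,r_L\}$.

*Step 1: the limiting model.* Fix positive numbers $x_1,x_2,x_3,\zeta,\rho$, with $\rho\sum_jw_{rj}\le1/2$ for each path node $r\in\{r_1,\dots,r_L\}$. For $J\subseteq\{1,2,3\}$, put $z_i=x_i$ on $J$ and $z=0$ outside $J\cup P$. On $P$, impose
$$z_p=g\Big(\sum_{i\in J}w_{ip}x_i\Big),\quad g(s)=\frac s{1+\zeta s},\qquad z_r=\rho\sum_jw_{rj}z_j.$$
These equations have a unique solution. For $i\in J$, the pressure $h_i(J)=\sum_jw_{ij}z_j$ is nondecreasing in $J$.

The path contributes $\sum_{j\in J}\kappa_{ij}x_j$ to $h_i(J)$, where
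$$(\kappa_{ij})=\rho X(I-\rho Y)^{-1}X^{\mathsf T}.$$
Here $Y$ is the weight matrix of the path, and $X$ holds the weights between $\{1,2,3\}$ and the path. The matrix $(\kappa_{ij})$ is symmetric and its second row is zero. It vanishes if $L=0$. If $L\ge1$, then $\kappa_{13}>0$, and $\kappa_{13}\to0$ as $\rho\to0$.

For $i\ne j$, put
$$\gamma_{ij}=w_{ij}+\kappa_{ij}+w_{ip}w_{jp},\qquad \pi_{ij}=\gamma_{ij}x_ix_j,\qquad y_i=w_{ip}x_i.$$
The links of the cycle make all three $\gamma_{ij}$ positive. Expanding $g(s)=s-\zeta s^2+O(\zeta^2)$ gives

$$x_i\big[h_i(\{i,j\})-h_i(\{i\})\big]=\pi_{ij}-\zeta\Lambda_{ij}+O(\zeta^2), \tag{6}$$

where $\Lambda_{ij}=2y_i^2y_j+y_iy_j^2$. The error is locally uniform in $x$.

*Step 2: cyclic inequalities.* At $x^0=(\gamma_{23},\gamma_{13},\gamma_{12})$, the three $\pi_{ij}$ share a value $\pi^0$. At this point the $y_i$ can be taken pairwise different:

- If $L=0$, they are the three products of Definition 2, each increased by $w_{1p}w_{2p}w_{3p}$.
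- If $L\ge1$, they are $w_{1p}w_{23}$, $w_{2p}(w_{13}+\kappa_{13})$ and $0$. These differ for all small $\rho>0$, and we fix such a $\rho$.

Evaluating $\Lambda_{ij}$ at $x^0$, we obtain
$$\Gamma:=\sum_{i=1}^3(\Lambda_{i,i+1}-\Lambda_{i,i-1})=(y_1-y_2)(y_2-y_3)(y_1-y_3)\ne0.$$
Choose numbers $\xi_{ij}=\xi_{ji}$ with
$$\xi_{i,i+1}-\xi_{i,i-1}=\Lambda_{i,i+1}-\Lambda_{i,i-1}-\Gamma/3,\qquad i=1,2,3.$$
This is possible because the right-hand sides sum to zero.

The map $x\mapsto(\pi_{12},\pi_{23},\pi_{13})$ is a diffeomorphism of the positive octant. For small $\zeta$, we can therefore choose $x=x^0+O(\zeta)$ with $\pi_{ij}=\pi^0+\zeta\xi_{ij}$. By (6),
$$x_i\big[h_i(\{i,i+1\})-h_i(\{i,i-1\})\big]=-\zeta\Gamma/3+O(\zeta^2).$$

Fix $\zeta>0$ so small that these three differences have the same strict sign. Then one of the two cyclic shifts $\sigma$ admits numbers $\theta_i>0$ with
$$h_i(\{i,\sigma^{-1}(i)\})<\theta_i<h_i(\{i,\sigma(i)\}).$$
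By monotonicity, for every $J$ containing $i$,

$$h_i(J)>\theta_i\ \text{ if }\sigma(i)\in J,\qquad h_i(J)<\theta_i\ \text{ otherwise.} \tag{7}$$

*Step 3: realization.* For $\varepsilon>0$, choose the following parameters.

| Node | $\beta$ | $\delta$ | $q$ |
|---|---|---|---|
| $i\in\{1,2,3\}$ | $x_i$ | $\varepsilon$ | $\theta_i/(\varepsilon+\theta_i)$ |
| $p$ | $1/\zeta$ | $1/\zeta$ | $1$ |
| Path nodes | $\rho/\varepsilon$ | $1/\varepsilon$ | $1$ |
| All other nodes | $\varepsilon$ | $1$ | $1$ |

Nodes other than $1,2,3$ strictly prefer not to invest. Let them be unprotected, together with a set $J\subseteq\{1,2,3\}$. We claim that the pressure on each $i\in J$ tends to $h_i(J)$ as $\varepsilon\to0$.

We have $f_p=g$, and $f_r(s)=\rho s/(1+\varepsilon s)$ on the path. Since $z_r\le\frac12\max_jz_j$, all coordinates stay bounded. Those outside the obstruction tend to zero.

Suppose $i\in J$ has a neighbor $u\in J\cup P$. The vector with $z_i=x_i/2$, $z_u=f_u(w_{ui}x_i/2)$ and zeros elsewhere satisfies $z\le F(z)$ for small $\varepsilon$. By Lemma 1, the pressure on $i$ stays bounded away from zero, so its steady-state value $z_i$ tends to $x_i$. If $i$ has no such neighbor, then $z_i$ enters no equation on $J\cup P$, and its pressure tends to $0=h_i(J)$.

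Every limit point of the coordinates on $P$ therefore solves the equations of Step 1. Their solution is unique, which proves the claim.

For $i\in J$, the sign of $v_i-q_i$ is that of its pressure minus $\theta_i$. By (7), for small $\varepsilon$ each $i\in\{1,2,3\}$ strictly prefers the action opposite to that of $\sigma(i)$. No profile satisfies all three nodes. ∎

### D. Proof for multi-communities networks

**Proposition 5.** Let $n_m\ge1$, and let $v$ be the infection probability of an unprotected player in community $m$. We claim that

$$v\le q\iff u\le\Theta_m(n_m). \tag{8}$$

If $u>0$, then $v$ is the zero of the strictly increasing function
$$x\mapsto\frac1{1-x}-\tau_m(n_m-1)-\frac{\tau_mu}{x}$$
on $(0,1)$. Evaluating it at $q$ gives (8). If $u=0$, then $v=0$, so the community is not above its epidemic threshold and $\tau_m(n_m-1)\le1$. Both sides of (8) then hold.

The final value of $u$ is at most the threshold of the last accepted pair. By the scanning order, it is at most the threshold of every accepted pair. By (8), no unprotected player wishes to invest.

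Suppose the procedure ends with $n_m<N_m$. Since $\Theta_m$ is strictly decreasing, the pair $(m,n_m+1)$ was tested when community $m$ already had $n_m$ unprotected players, and it was rejected. Later steps only add unprotected nodes, so by Lemma 1 the same test fails in the final profile. By (8), no protected player gains by deviating. ∎
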